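# The Limits of Pairwise Generalization in Software Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Divide algorithm of Baskiotis, Sebag and Gaudel links two feasible paths when $M$ random paths in their least general generalization are all feasible. This paper asks how often two independent uniform feasible paths can be linked when the feasible region has no large conjunctive subconcept. For programs made of a sequence of two-way tests, if no conjunction has both precision and recall at least $e^{-\ell}$, the worst-case link probability for large $\ell$ is
$$\exp\Big(-\Theta\Big(\min\Big\{M,\ \sqrt{\ell\log(2+M/\sqrt\ell)},\ \ell\Big\}\Big)\Big),$$
and it tends to exactly $(3/4)^M$ as $\ell\to\infty$. If the required precision is a constant in $(1/2,1)$, the decay in $M$ is only polynomial, and it stops at a floor between $\exp(-O(\ell^{0.585}))$ and $\exp(-\ell^{1/2-o(1)})$. With one level of nested tests, the worst-case link probability is 1.

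## 1 Introduction

Statistical structural testing draws paths in the control flow graph of a program and asks a constraint solver whether they are feasible [2]. As feasible paths can be extremely rare, it is natural to generalize from those already found. Baskiotis, Sebag and Gaudel [1] do so by grouping feasible paths into conjunctive subconcepts. Their grouping rests on a pairwise test that costs $M$ solver calls. They give its false positive rate as $p^M$, for a quantity $p$ that depends on the target and is left unbounded.

This paper studies the best guarantee that holds for all targets, independently of the program size, of the fraction of feasible paths and of the number of subconcepts. The test is applied to two independent uniform feasible paths. For *flat* programs, that is, sequences of two-way tests, the answer depends on what frequent links are expected to certify.

- *A conjunction with precision and recall at least $e^{-\ell}$.* As $\ell\to\infty$, the best base for the exponential decay is exactly $3/4$. The decay stops being exponential near $M=\sqrt\ell$. Its exponent is determined up to constant factors for all $M$ and all large $\ell$ (Theorem 1).
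- *A conjunction with precision at least $1-\varepsilon>1/2$ and recall at least $e^{-\ell}$.* The error is at least $2/(3M)$. It decays polynomially, down to a stretched-exponential floor in $\ell$ that no number of solver calls can lower (Theorem 2). The exponent of this floor is located between $1/2$ and $\log_2(3/2)$, but is not determined.

No such guarantee survives one level of nesting, even for the XOR patterns of [1] (Proposition 4).

Section 2 defines the error being measured. Section 3 gives the examples and then the structural results that limit them. Section 4 derives the two theorems, and Section 5 compares them with earlier work.

## 2 Position of the problem

A flat program is a sequence of $n$ `if-then-else` instructions, so its paths are the words of $\{0,1\}^n$. Let $A$ be the set of feasible paths and $N=|A|$. Every nonempty $A$ can occur, since the tests may read the bits of a table entry selected by the input.

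In [1], a path is described by its extended Parikh map: the number of occurrences of each node, and the successor of each occurrence. For a flat program, the nonempty conjunctions of constraints on these attributes are the subcubes. The least general generalization $lgg(s,s')$ is the subcube fixing the coordinates on which $s$ and $s'$ agree.

Let $p(s,s')$ be the fraction of $lgg(s,s')$ that lies in $A$. The test of [1] draws $M$ independent uniform paths in $lgg(s,s')$, and *links* $s$ and $s'$ if all of them are feasible. The *link probability* of $A$ is thus $E[p(s,s')^M]$, for $s,s'$ independent and uniform in $A$.

It would be too strict to count as an error every link between paths that share no entirely feasible conjunction. If $A$ consists of the words with at most $0.6n$ ones, then for large $n$ almost all pairs are linked and almost none share such a conjunction. These links are harmless, because $A$ is nearly the whole cube. Approximate subconcepts are therefore allowed.

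**Definition:** $q(M;a,b)$

A conjunction $C$ has *precision* $|A\cap C|/|C|$ and *recall* $|A\cap C|/N$. It is *$(a,b)$-good* if its precision is at least $a$ and its recall is at least $b$. Let $q(M;a,b)$ be the supremum of the link probability over all $n$ and all nonempty $A\subseteq\{0,1\}^n$ having no $(a,b)$-good conjunction.

Logarithms are natural unless a base is shown. The standard Gaussian tail is denoted by $\bar\Phi$.

## 3 Overview

Section 3.1 builds targets that mislead the test. The other subsections go from frequent links to a product measure, then to a conjunction, and finally to an almost entirely feasible conjunction.

### 3.1 The failure of exponential decay

**Proposition 1:** *Mutually exclusive tests.*
For $\ell\ge1$, $\ q(M;e^{-\ell},e^{-\ell})\ge\max\{(3/4)^M,\ e^{-2\ell}/4\}$.

**Proof.**
Let $A$ be the set of words with at most one 1, where $N=n+1=\lceil3e^{2\ell}\rceil$. A subcube of dimension $d$ contains at most $d+1$ of them. Its precision times its recall is at most $(d+1)^2/(2^dN)\le 9/(4N)<e^{-2\ell}$. Every pair has $p\ge3/4$, and $s=s'$ with probability $1/N$. ∎

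**Proposition 2:** *Counters.*
Let $\ell\ge1$ and $0<\varepsilon<1/2$.

(a) If $\log(2+M/\sqrt\ell)\le\ell$, then $q(M;e^{-\ell},e^{-\ell})\ge\exp\big(-O\big(\sqrt{\ell\log(2+M/\sqrt\ell)}\big)\big)$.

(b) For all $M\ge1$, $\ q(M;1-\varepsilon,e^{-\ell})\ge 2/(3M)$.

**Proof.**
Write paths in $\{\pm1\}^n$, take $A=\{x:\sum x_i\ge t\sqrt n\}$, and let $n\to\infty$. The density of $A$ tends to $\bar\Phi(t)$. Subcubes fixing at least $n^{1/4}$ coordinates have recall $o(1)$. All other subcubes have precision $\bar\Phi(t)+o(1)$.

(a) Take $t=2\sqrt\ell$, so that $\bar\Phi(t)<e^{-\ell}$ and no conjunction is good. Let $\gamma=1/(2+M/\sqrt\ell)$ and $a=\sqrt{2\log(1/\gamma)}\le t$.

Suppose that both paths have sum at least $(t+a)\sqrt n$. The sum of a uniform word of their lgg is the average of their two sums plus at most $n$ independent signs. Hoeffding's inequality gives $p\ge1-\gamma$, hence $p^M\ge e^{-2\sqrt\ell}$.

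The supposition has limiting probability $(\bar\Phi(t+a)/\bar\Phi(t))^2$. This is at least $e^{-6at}$, since $-(\log\bar\Phi)'(z)\le z+1$ for $z\ge0$.

(b) Take $t=0$, so that again no conjunction is good. Let $x,y$ be independent and uniform in the whole cube. By the central limit theorem, $p(x,y)$ converges in law to $\bar\Phi(g)$ with $g$ standard Gaussian, which is uniform on $[0,1]$. Given their lgg, both words lie in $A$ with probability at least $2p-1$. The link probability is therefore asymptotically at least
$$4\int_0^1(2p-1)p^M\,dp=\frac{4M}{(M+1)(M+2)}\ge\frac2{3M}.\qquad∎$$

The next target is the dual of the tribes function of [3].

**Proposition 3:** *Disjoint clauses.*
For $\ell\ge1$, $0<\varepsilon<1/2$ and all $M$, $\ q(M;1-\varepsilon,e^{-\ell})\ge\exp(-O(\ell^{\log_2(3/2)}))$.

**Proof.**
Let $A$ be defined by $2^{w+1}$ clauses on disjoint sets of variables, each a disjunction of $w$ variables. Its density is at least $1/16$.

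In a subcube, the clauses with no variable fixed to 1 fail independently, each with probability at least $2^{-w}$. Precision above $1/2$ leaves fewer than $2^w$ such clauses. At least $2^w$ coordinates are then fixed, and the recall is at most $16\cdot2^{-2^w}$. Choose the least $w$ for which this is below $e^{-\ell}$, so that $2^w=O(\ell)$.

The lgg of two words lies inside $A$ if every clause has a variable equal to 1 in both. For two uniform words of the cube, this has probability
$$\big(1-(3/4)^w\big)^{2^{w+1}}\ge\exp\big(-4(3/2)^w\big).$$
The event implies that both words are feasible, so conditioning on their feasibility can only increase its probability. ∎

**Proposition 4:** *Nested tests.*
For every $\eta>0$ there is a loop-free program with one level of nesting, whose feasible region is a conjunction of XOR patterns, with the following two properties. Every conjunction of extended Parikh constraints has precision times recall at most $\eta$. Two independent uniform feasible paths have an entirely feasible lgg with probability at least $1-\eta$.

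**Proof.**
Take $3^m$ consecutive blocks with distinct nodes, where $m\ge2$. Each block is an `if` whose two arms each contain $m$ consecutive tests. In the `then` arm, all $m$ tests must have the same outcome. The `else` arm is unconstrained. A block thus has $2^m+2$ feasible paths.

A conjunction is a product over the blocks, and it selects a subcube, possibly empty, in each arm. If it contains both feasible paths of a `then` arm, it contains that whole arm, and its precision in the block is at most $3/4$. Otherwise its recall in the block is at most $1-1/(2^m+2)$. Overall, precision times recall is at most $\exp(-3^m/(2^m+2))$.

Two uniform feasible paths enter a common `then` arm with probability at most $4(3/4)^m$. Suppose that they do not. Their lgg excludes every node that neither of them visits, since both have count 0 there. A path of the lgg that enters a `then` arm must therefore follow one of the two paths throughout that arm, so it is feasible. Let $m\to\infty$. ∎

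All programs are flat from here on.

### 3.2 From links to a product measure

The *orbit* of a pair $(x,y)$ is the set of ordered pairs of words with the same lgg. Exchanging the coordinates of $x$ and $y$ in a uniform set $S\subseteq[n]$ gives a uniform member of the orbit. Each of its two words is uniform in the lgg.

Sections 3.2 and 3.3 use the following hypothesis.

> **(H)** $L\ge3$ and $e^{-L}\le\gamma\le\frac14-e^{-L}$. The set $W\subseteq A^2$ has at least $e^{-L}N^2$ pairs, and $p\ge1-\gamma$ on $W$. Every pair of $A^2$ whose orbit meets $W$ belongs to $W$.

Under (H), $W$ is symmetric. By a union bound, it contains a fraction at least $1-2\gamma\ge\frac12+2e^{-L}$ of every orbit that it meets. The threshold $3/4$ is the point at which this fraction exceeds one half.

**Proposition 5:** *A common product measure.*
Under (H), some product probability measure $\nu$ on $\{0,1\}^n$ satisfies
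$$\sum_{(x,y)\in W}\sqrt{\nu(x)\nu(y)}\ \ge\ e^{-66L}N .$$

**Proof.**
Let $(X,Y)$ be uniform in $W$. Then $X$ and $Y$ have the same law, $H(X,Y)\ge2\log N-L$, and $H(X)\ge\log N-L$.

*Step 1: every cut carries little information.* Let $\mu$ be uniform on $A$. For $x\in A$ and $J\subseteq[n]$, let $\mu_J(x)$ be the $\mu$-probability of agreeing with $x$ on $J$. Put
$$h_J=-\log\mu_J,\qquad i_J=h_J+h_{J^c}-\log N .$$
Let $\mathcal S(x,y)$ be the family of sets $S$ whose exchange sends $(x,y)$ into $A^2$. For fixed $x\in A$ and fixed sets $S,J,K$,
$$\Pr_{y\sim\mu}[S\in\mathcal S(x,y)]\le e^{-i_S(x)},\qquad E_\mu\Big[\frac{\mu_J\,\mu_K}{\mu_{J\cup K}\,\mu_{J\cap K}}\Big]\le1. \tag{1}$$
For the first inequality, $y$ is determined by the two exchanged words, for which there are at most $N\mu_S(x)$ and $N\mu_{S^c}(x)$ choices. The second holds because $\mu_J\mu_K/\mu_{J\cap K}$ defines a probability distribution on the coordinates in $J\cup K$.

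Fix $T\subseteq[n]$. Given $(X,Y)$, choose $S$ uniformly among the sets such that both $S$ and $S'=S\triangle T$ lie in $\mathcal S(X,Y)$. These form a fraction at least $4e^{-L}$ of all sets. Hence $(X,Y,S)$ and $(X,Y,S')$ both have density at most $e^{2L}$ with respect to $\mu\otimes\mu\otimes\text{uniform}$.

By Jensen's inequality, a nonnegative function with mean at most 1 under this product law has expected logarithm at most $2L$ under the law of either triple. So (1) gives $E\,i_S(X)\le2L$ and $E\,i_{S'}(X)\le2L$. For sets $J,K$ determined by $S$, it also gives
$$E\,(h_{J\cup K}+h_{J\cap K}-h_J-h_K)(X)\le2L. \tag{2}$$

Number the cells $S\cap S'$, $S\setminus S'$, $S'\setminus S$ and $(S\cup S')^c$ as $1,2,3,4$, and write unions by juxtaposition. Thus $T=23$. Apply (2) to the four pairs $(12,24)$, $(13,34)$, $(124,134)$ and $(2,3)$. The four integrands add up to $i_T-i_S-i_{S'}$, so $E\,i_T(X)\le12L$. Since $H(X_J)\le E\,h_J(X)$, every $T$ satisfies
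$$H(X_T)+H(X_{T^c})\le\log N+12L,\qquad I(X_T;X_{T^c})\le13L. \tag{3}$$

*Step 2: two product measures.* The chain rule gives $H(X_T)\ge\sum_{i\in T}H(X_i\mid X_{T\setminus i})$. For uniform $T$, conditionally on $i\in T$, the sets $T\setminus i$ and $T^c$ have the same law. Averaging (3) over $T$ therefore shows that some $T$ satisfies
$$\sum_{i\in T}H(X_i\mid X_{T^c})+\sum_{i\notin T}H(X_i\mid X_T)\le\log N+12L .$$

Let $V$ consist of a fresh sample from the law of $X_{T^c}$ given $X_T$, and a fresh sample from the law of $X_T$ given $X_{T^c}$. Build $V'$ from $Y$ in the same way, with the four samples independent given $(X,Y)$. Then
$$\sum_iH(X_i\mid V)\le\log N+12L,\qquad I(X,Y;V,V')\le4I(X_T;X_{T^c})\le52L .$$

Let $\alpha$ be the product of the marginals of $X$ given $V$, and $\beta$ that of $Y$ given $V'$. Gibbs' inequality states that $\log\sum_W f\ge H(\rho)+E_\rho\log f$ for every $f\ge0$ and every law $\rho$ on $W$. Applying it to the law of $(X,Y)$ given $(V,V')$ yields
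$$E\log\sum_W\sqrt{\alpha(x)\beta(y)}\ \ge\ H(X,Y\mid V,V')-\sum_iH(X_i\mid V)\ \ge\ \log N-65L .$$
Fix $\alpha,\beta$ for which the sum is at least $e^{-65L}N$.

*Step 3: merging them.* Put $\nu_i=(\alpha_i+\beta_i)/2$. By Cauchy–Schwarz, for all bits $a,b$,
$$\tfrac12\Big(\sqrt{\alpha_i(a)\beta_i(b)}+\sqrt{\alpha_i(b)\beta_i(a)}\Big)\le\sqrt{\nu_i(a)\nu_i(b)} .$$
Multiply over $i$. The function $\sqrt{\nu(x)\nu(y)}$ is constant on each orbit, and is at least the orbit average of $\sqrt{\alpha(x)\beta(y)}$. Since $W$ contains at least half of each orbit that it meets, replacing $\alpha,\beta$ by $\nu$ loses at most a factor 2. ∎

### 3.3 From a product measure to a conjunction

The next statement is a form of Montgomery-Smith's lower bound for sums of signs [5]. A proof is included because it is needed for every $\beta<1/2$.

**Proposition 6:** *Concentrated sums of signs.*
Let $R>0$ and $0<\beta<1/2$. Let $Z=\sum\pm w_i$, with $w_i\ge0$ and independent uniform signs. If $\Pr[|Z|>R]\le\beta$, then
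$$\sum_i\min(w_i,w_i^2)\le R+435R^2/\log(1/\beta).$$

**Proof.**
Let $m\ge1$ be the largest integer with $\beta<2\cdot4^{-m}$. Then $\log(1/\beta)\le3m$ and $\Pr[Z>R]<4^{-m}$. Sort the weights in decreasing order, padding with zeros.

If $w_1+\dots+w_m>R$, then $\Pr[Z>R]\ge2^{-m-1}\ge4^{-m}$, a contradiction. So this sum is at most $R$, and $w_i\le r:=R/m$ for $i\ge m$.

Suppose that $\sum_{i\ge m}w_i^2\ge145mr^2$. Split these indices greedily into $m$ groups, each of variance at least $144r^2$. By the Berry–Esseen theorem with constant 1, each group sum exceeds $r$ with probability at least $\bar\Phi(1/12)-1/12>3/8$. Hence $\Pr[Z>R]$ is at least $3/8$ if $m=1$, and at least $\frac12(3/8)^m$ if $m\ge2$. In both cases it is at least $4^{-m}$, a contradiction.

Thus $\sum_i\min(w_i,w_i^2)\le R+145R^2/m$. ∎

**Proposition 7:** *A conjunction containing many links.*
Assume (H) and put $\Lambda=L^2/\log(1/\gamma)$. For an absolute constant $K_1\ge1$, some subcube $C$ satisfies
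$$|W\cap C^2|\ge e^{-K_1\Lambda}\max(N,|C|)^2 .$$
In particular, $C$ has precision and recall at least $e^{-K_1\Lambda}$.

**Proof.**
Note that $\Lambda\ge L$. Let $B=e^{66L}$, take $\nu$ from Proposition 5, and give each pair the weight $\sqrt{\nu(x)\nu(y)}$. Weights are constant on orbits, and $W$ has weight at least $N/B$.

*Step 1: pruning.* Call $x\in A$ *heavy* if $\nu(x)>B^4/N$, and call a pair of $A^2$ heavy if one of its words is. There are at most $N/B^4$ heavy words. By Cauchy–Schwarz, the heavy pairs have total weight at most $2N/B^2$. Remove from $W$:

- the heavy pairs;
- the orbits in which heavy pairs form a fraction above $e^{-L}$;
- the pairs of weight below $1/(4BN)$.

Each removal costs weight at most $N/(4B)$. The remaining set $W'$ has weight at least $N/(4B)$, and each of its pairs has weight at most $B^4/N$. So $|W'|\ge N^2/(4B^5)$.

Let $(x,y)\in W'$. Every non-heavy pair $(z,z')\in A^2$ in its orbit, including $(x,y)$ itself, satisfies
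$$\frac1{16B^6N}\le\nu(z),\ \nu(z')\le\frac{B^4}N. \tag{4}$$
Such pairs form a fraction at least $1-\beta$ of the orbit, where $\beta=2\gamma+e^{-L}$. Since $\beta<1/2$ and $\beta\le3\gamma$, one has $\log(1/\beta)\ge\frac13\log(1/\gamma)$.

*Step 2: $\nu$ is nearly flat on these orbits.* Put
$$w_i=\Big|\log\frac{\nu_i(0)}{\nu_i(1)}\Big|,\qquad k_i=\frac{2\nu_i(0)\nu_i(1)}{\nu_i(0)^2+\nu_i(1)^2}=\frac1{\cosh w_i},\qquad k(x,y)=\prod_{i:\,x_i\ne y_i}k_i .$$
For $(z,z')$ uniform in the orbit of $(x,y)\in W'$, the quantity $\log(\nu(z)/\nu(z'))$ equals $\sum_{x_i\ne y_i}\pm w_i$, with independent uniform signs and finite weights. By (4), Proposition 6 applies with $R=\log(16B^{10})=O(L)$. As $\log\cosh w\le\min(w,w^2)$,
$$k(x,y)\ge e^{-O(\Lambda)}\quad\text{on }W'. \tag{5}$$

*Step 3: rounding.* Let $F$ contain each $i$ independently with probability $k_i$. Partition the cube into the subcubes whose set of free coordinates is $F$. Two words $x,y$ fall in the same cell with probability $k(x,y)$.

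If $a+b=1$ and $k=2ab/(a^2+b^2)$, then $(1+k)(a^2+kb^2)\le1$. Multiplying over the coordinates gives, for every $y$,
$$E\big[2^{|F|}\big]\cdot\sum_xk(x,y)\,\nu(x)^2\le1 .$$
Choose $y$ with at least $|W'|/N$ partners in $W'$. By (4) and (5), $E[2^{|F|}]\le e^{O(\Lambda)}N$.

Let $Z\le N^2$ count the pairs of $W'$ that fall in a common cell. By (5), $EZ\ge\theta N^2$ with $\theta=e^{-O(\Lambda)}$. So $Z\ge\theta N^2/2$ with probability at least $\theta/2$. By Markov's inequality, some $F$ achieves this together with $2^{|F|}\le(4/\theta)E[2^{|F|}]\le e^{O(\Lambda)}N$.

For this $F$, write $Z=\sum_CZ_C$ over the cells. Since $Z_C\le|A\cap C|^2$, one has $Z\le N\max_C\sqrt{Z_C}$. Some cell therefore has $Z_C\ge\theta^2N^2/4$. ∎

### 3.4 Purifying subconcepts

Write subcubes as words $o\in\{0,1,*\}^n$. Let $o^i$ be $o$ with coordinate $i$ replaced by $*$, and let $u(o)$ be the infeasible fraction of $o$.

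Reveal the coordinates of a uniform word at independent uniform times in $[0,1]$. Let $O_t$ be the subcube known at time $t$, and $\pi_t$ its law. Then $u(O_t)$ is a martingale, and $O_{1/2}$ is distributed as the lgg of two independent uniform words. For $t\le t'$, put
$$\mathcal T_{t,t'}g(o)=E[g(O_t)\mid O_{t'}=o].$$
This operator keeps each fixed coordinate independently with probability $t/t'$ and erases the others. Norms are taken under the relevant $\pi_t$.

The following inequality is an instance of the large-exponent hypercontractivity of Ahlswede and Gács [6].

**Proposition 8:** *Hypercontractivity.*
Let $1/2<t_0<t_1<1$ and $1<r<t_1/t_0$. For every large enough integer $P$, with $Q=rP$,
$$\|\mathcal T_{t,t_1}g\|_{Q+1}\le\|g\|_P\qquad\text{for all }n,\ g\ge0\text{ and }t\in[1/2,t_0].$$

**Proof.**
The inequality tensorizes by Minkowski's inequality, so take $n=1$. By homogeneity and continuity, assume $g(*)=1$. With $\rho=t/t_1\le\rho_0=t_0/t_1$, one has $\mathcal Tg=1-\rho+\rho g$.

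Choose $y_0>1$ with $r\rho_0y_0<1$. Take $P$ so large that $Q\rho_0y_0\le P-1$ and $\rho_0+(1-\rho_0)/y_0\le4^{-1/P}$.

If $y=\max g>y_0$, then $\mathcal Tg\le4^{-1/P}y\le\|g\|_P$. Otherwise, use
$$\frac{(1-\rho+\rho y)^{Q+1}-1}{\rho(Q+1)}\le\frac{y^P-1}P\qquad(0\le y\le y_0).$$
To check this, note that both sides vanish at $y=1$ and compare derivatives. For $y\le1$, $(1-\rho+\rho y)^Q\ge y^{\rho Q}\ge y^{P-1}$. For $1\le y\le y_0$, $\ Q\log(1-\rho+\rho y)\le Q\rho(y-1)\le(P-1)\log y$.

Averaging and applying Bernoulli's inequality gives
$$E(\mathcal Tg)^{Q+1}\le1+\tfrac{Q+1}P(Eg^P-1)\le(Eg^P)^{(Q+1)/P}.\qquad∎$$

**Proposition 9:** *An almost entirely feasible subcube.*
For $0<\varepsilon<1$ and $\kappa>2$, there is $K\ge1$ such that the following holds for all $n$, $A$ and $L\ge1$. If
$$\Pr\big[u(O_{1/2})\le e^{-KL}\big]\ge e^{-L},$$
then some subcube fixing at most $KL^\kappa$ coordinates has precision at least $1-\varepsilon$.

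**Proof.**
Let $r=\kappa/(\kappa-1)\in(1,2)$. Choose $t_0,t_1,P\ge2$ and $Q$ as in Proposition 8, and put $\gamma=e^{-KL}$. Implied constants depend on $\varepsilon$ and $\kappa$, but not on $K$.

*Step 1: an extremal function.* For $t\in[1/2,t_0]$ and $g\ge0$, define
$$\Psi_t(g)=E_{\pi_t}\big[g^P(1+u/\gamma)\big],\qquad\lambda(t)=\max_{\Psi_t(g)=1}\|\mathcal T_{t,t_1}g\|_Q^P .$$
Proposition 8 gives $\lambda\le1$. The normalized indicator of $\{u\le\gamma\}$ gives $\lambda(1/2)\ge e^{-PL}/2$.

Let $t<t'\le t_0$ and $g'=\mathcal T_{t,t'}g$. Because $u$ is a martingale,
$$\Psi_t(g)-\Psi_{t'}(g')=E_{\pi_{t'}}\Big[(1+u/\gamma)\big(\mathcal T_{t,t'}(g^P)-(\mathcal T_{t,t'}g)^P\big)\Big]\ge0. \tag{6}$$
The functions $g$ and $g'$ have the same image at time $t_1$, so $\lambda$ is nondecreasing. Hence there is $t\in(1/2,t_0)$ at which $\log\lambda$ is differentiable with derivative $O(L)$. Fix this $t$ and a maximizer $g$.

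Since $\lambda(t')\ge\lambda(t)/\Psi_{t'}(g')$, the left side of (6) is at most $\log\lambda(t')-\log\lambda(t)$. On the right side, each fixed coordinate is erased with probability $(t'-t)/t'$. Dividing by $t'-t$ and letting $t'\downarrow t$ gives
$$\sum_iE_{o\sim\pi_t}\big[(1+u(o)/\gamma)\,\Delta(g(o^i),g(o))\big]=O(L),$$
where $\Delta(v,w)=v^P-w^P-Pw^{P-1}(v-w)$. Taylor's formula with integral remainder gives $\Delta(v,w)\ge|v-w|^P$ for $v,w\ge0$. Setting $g_i(o)=|g(o)-g(o^i)|$ and $\alpha_i=\Psi_t(g_i)$, one obtains
$$\sum_i\alpha_i=O(L). \tag{7}$$

Let $G=\mathcal T_{t,t_1}g$ and $G_i(o)=|G(o)-G(o^i)|$. Erasing the same coordinates in $o$ and in $o^i$ shows that $G_i\le\mathcal T_{t,t_1}g_i$. Since $g$ is a maximizer,
$$\|G_i\|_Q^Q\le\alpha_i^{\,r}\,\|G\|_Q^Q. \tag{8}$$
The factor $\|G\|_Q^Q$, which may be as small as $e^{-\Theta(L)}$, is what extremality gains over Proposition 8.

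*Step 2: a law on subcubes.* Let $\sigma=G^Q\pi_{t_1}/\|G\|_Q^Q$. One has $\|G\|_Q\ge e^{-L}/2$ and $\|G\|_{Q+1}\le1$. By Jensen's inequality,
$$KL(\sigma\,\|\,\pi_{t_1})\le Q\log\big(EG^{Q+1}/\|G\|_Q^{Q+1}\big)=O(L). \tag{9}$$
Identity (6) also holds for $t'=t_1$, and gives $E[G^Pu]\le\gamma$. By Hölder's inequality with $\theta=1/(Q+1-P)$,
$$E_\sigma u\le\frac{(E[G^Pu])^\theta\,(EG^{Q+1})^{1-\theta}}{\|G\|_Q^Q}\le e^{-\theta KL+O(L)}. \tag{10}$$

Draw $\omega\sim\sigma$, and let $\sigma_i$ be the law of $\omega_i$ given all other coordinates. Let $\pi$ be the one-coordinate marginal of $\pi_{t_1}$, and put $\xi=(1-t_1)/2$.

Fix the other coordinates and consider the three values of $G$ as coordinate $i$ varies. For a small constant $\zeta>0$, if $G_i(o)\le\zeta G(o^i)$ for both $o_i=0$ and $o_i=1$, then $\|\sigma_i-\pi\|_1\le\xi/2$. Otherwise, all three values of $G$ are at most $1+1/\zeta$ times the larger value of $G_i$. So (8) gives
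$$\Pr\big[\|\sigma_i-\pi\|_1>\xi/2\big]=O(\alpha_i^r).$$

Let $J=\{i:\alpha_i>cL^{-1/(r-1)}\}$ for a small constant $c>0$. By (7), $|J|=O(L^{r/(r-1)})=O(L^\kappa)$. Order the coordinates with $J$ first, and let $\bar\sigma_i$ be the law of $\omega_i$ given the earlier coordinates. Call $i\notin J$ *regular* if $\|\bar\sigma_i-\pi\|_1\le\xi$, and *irregular* otherwise.

The law $\bar\sigma_i$ is a conditional expectation of $\sigma_i$. Jensen's inequality for the convex function $(\|\cdot-\pi\|_1-\xi/2)_+$ shows that $i$ is irregular with probability $O(\alpha_i^r)$. By (7), $\sum_{i\notin J}\alpha_i^r=O(c^{r-1})$. For small $c$, an irregular coordinate thus exists with probability at most $\varepsilon/2$.

*Step 3: using the free coordinates to cancel the bias.* Build a word $Z\in\omega$ one coordinate at a time. At a regular $i$, write $\bar\sigma_i=(a_0,a_1,a_*)$, so that $|a_0-a_1|\le\xi\le a_*$. If $\omega_i=*$, set $Z_i=1$ with probability $(1+b_i)/2$, where $b_i=(a_0-a_1)/a_*$. Fill all other free coordinates with fair bits.

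At a regular coordinate, $Z_i$ is a fair bit given the earlier coordinates of $\omega$ and $Z$, since $a_1+a_*(1+b_i)/2=1/2$. Let $Z'$ be $Z$ with fresh fair bits at the irregular coordinates. Given $Z'_J$, the rest of $Z'$ is uniform, and $\Pr[Z'\ne Z]\le\varepsilon/2$.

Compare the law of $(\omega,Z)$ with the reference law in which $\omega\sim\sigma$ and $Z$ is uniform in $\omega$. By the chain rule, Pinsker's inequality and (9), their divergence is at most
$$\sum_{i\notin J}E\big[a_*b_i^2\,\mathbf 1_{i\text{ regular}}\big]\le\frac1\xi\sum_iE\|\bar\sigma_i-\pi\|_1^2\le\frac2\xi KL(\sigma\,\|\,\pi_{t_1})=O(L).$$
Under the reference law, the event $Z\notin A$ has probability $E_\sigma u$. Data processing and (10) give, for $K$ large enough,
$$\Pr[Z\notin A]\le\frac{O(L)+\log2}{\theta KL-O(L)}\le\frac\varepsilon2 .$$
Hence $\Pr[Z'\notin A]\le\varepsilon$, and some value of $Z'_J$ defines the required subcube. ∎

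## 4 Theoretical Validation

This section measures how close the examples of Section 3.1 are to the worst case.

### 4.1 Approximate subconcepts

**Theorem 1.**
There are absolute constants $c,\ell_0>0$ such that, for all $\ell\ge\ell_0$ and $M\ge1$, the error $q=q(M;e^{-\ell},e^{-\ell})$ on flat programs satisfies
$$(3/4)^M\le q\le(3/4)^M+e^{-c\sqrt\ell},$$
$$\log(1/q)=\Theta\Big(\min\Big\{M,\ \sqrt{\ell\log(2+M/\sqrt\ell)},\ \ell\Big\}\Big).$$
Moreover, for every nonempty $A\subseteq\{0,1\}^n$, these upper bounds on $q$ also bound the probability that two independent uniform feasible paths are linked while no $(e^{-\ell},e^{-\ell})$-good conjunction contains both.

**Proof.**
The lower bounds on $q$ are Propositions 1 and 2(a). For the upper bounds, it suffices to prove the last assertion.

Let $c_0=K_1^{-1/2}$. Take any $\gamma$ with $e^{-c_0^2\ell}\le\gamma\le\frac14-e^{-c_0\sqrt\ell}$, and put $L=c_0\sqrt{\ell\log(1/\gamma)}$. Let $W$ be the set of pairs of $A^2$ that have $p\ge1-\gamma$ and lie in no common good conjunction. For a pair of $A^2$, membership in $W$ depends only on its lgg.

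If $|W|\ge e^{-L}N^2$, then (H) holds with $K_1\Lambda=\ell$. Proposition 7 then places a pair of $W$ in a good conjunction, a contradiction. The probability in question is therefore at most
$$(1-\gamma)^M+\exp\big(-c_0\sqrt{\ell\log(1/\gamma)}\big). \tag{11}$$

Take $\gamma=\frac14-e^{-c_0\sqrt\ell}$. The derivative of $z^M$ on $[0,4/5]$ is bounded uniformly in $M$, so (11) is at most $(3/4)^M+O(e^{-c_0\sqrt\ell})$. This proves the first claim, and the second when $M\le25\sqrt\ell$.

When $x=M/\sqrt\ell>25$, take $\gamma=\max\{x^{-1/2},e^{-c_0^2\ell}\}$. The first term of (11) is at most $e^{-\sqrt{\ell x}}\le e^{-\sqrt{\ell\log(2+x)}}$. The second is $\exp(-\Omega(\min\{\sqrt{\ell\log x},\ell\}))$. ∎

### 4.2 Almost entirely feasible subconcepts

**Theorem 2.**
Fix $0<\varepsilon<1/2$ and $\kappa>2$. There are constants $c,c'>0$ such that, on flat programs, for all $M,\ell\ge1$,
$$\max\Big\{\frac2{3M},\ \exp\big(-c'\ell^{\log_2(3/2)}\big)\Big\}\ \le\ q(M;1-\varepsilon,e^{-\ell})\ \le\ c'\Big(M^{-c}+\exp\big(-c\,\ell^{1/\kappa}\big)\Big).$$

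**Proof.**
The lower bounds are Propositions 2(b) and 3.

Let $L\ge3$ and $\gamma=e^{-KK_1L}$, with $K$ from Proposition 9. Suppose that the set $W$ of pairs of $A^2$ with $p\ge1-\gamma$ has size at least $e^{-L}N^2$. It satisfies (H) with $e^{-L}$ in place of $\gamma$, and then $\Lambda=L$. Proposition 7 gives a subcube $C$ with $|C|\ge e^{-K_1L}N$, in which a fraction at least $e^{-K_1L}$ of all pairs belongs to $W$.

Apply Proposition 9 inside $C$, with $K_1L$ in place of $L$. It gives a subcube of precision at least $1-\varepsilon$ and recall at least $\exp(-K_2L^\kappa)$, where $K_2$ depends only on $\varepsilon$ and $\kappa$.

Consequently, if $A$ has no $(1-\varepsilon,e^{-\ell})$-good conjunction and $3\le L\le(\ell/K_2)^{1/\kappa}$, its link probability is at most $e^{-L}+e^{-\gamma M}$. Take
$$L=\min\Big\{(\ell/K_2)^{1/\kappa},\ \frac{\log M}{2KK_1}\Big\},$$
so that $\gamma M\ge\sqrt M$. If this $L$ is below 3, the claimed bound is trivial for large $c'$. ∎

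Letting $M\to\infty$ gives a purely combinatorial statement. Suppose that a fraction $\delta\le1/2$ of the pairs of a set $A\subseteq\{0,1\}^n$ span a subcube contained in $A$. Then, for every $\kappa>2$, some subcube has precision at least $1-\varepsilon$ and recall at least $\exp(-O_{\varepsilon,\kappa}(\log^\kappa(1/\delta)))$. By Proposition 3, this fails for every $\kappa<\log_{3/2}2=1.709\ldots$ In particular, a recall polynomial in $\delta$ cannot be guaranteed.

## 5 Discussion and Perspectives

The closest known analysis of coordinate exchanges concerns the product test of Harrow and Montanaro [9]. On the uniform superposition over $A$, that test accepts with the probability that both exchanged words are feasible. Beckey, Jeronimo and Wu [10] determined its exact soundness, which is at most $(1+\omega)/2$ when $\omega$ is the best squared overlap with a product state. Their theorem yields a product measure when the *average* of $p$ exceeds $3/4$. Proposition 7 needs only a small fraction of the pairs above $3/4$, and yields a conjunction containing many of them, with a loss of optimal order. Bhangale, Khot, Liu and Minzer [11] treat small acceptance probabilities for bounded functions, which corresponds to dense $A$, and obtain a product function after a random restriction. Step 2 of Proposition 5 uses the familiar idea of conditioning on some coordinates to approach a product measure; see Austin [4].

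Uniform positive examples with membership queries form the relative-error testing model, in which conjunctions [12] and DNF formulas with a given number of terms [13] are efficiently testable. These testers decide whether the whole target has the stated form or is far from it. Here the target is arbitrary, and only a small part of it needs to be conjunctive.

Proposition 9 belongs to the family of "It Ain't Over Till It's Over" theorems [14, 7]. For a function with influences at most $\tau$ and half of the coordinates restricted, the theorem of Eldan, Wigderson and Wu [7] controls probabilities down to $\tau^{\Theta(1)}$. The decision-tree reduction to small influences [15] fixes a number of coordinates polynomial in $1/\tau$. For an event of probability $\delta$, that route therefore costs at least a power of $1/\delta$ in codimension, against $\log^{2+o(1)}(1/\delta)$ here. Step 3 of the proof adapts the controlled process of [7], where hypercontractivity for restrictions also appears. Applying hypercontractivity to derivatives follows Friedgut [8]; the added ingredient is the extremal function behind (8). Related density increments for small monotone families were conjectured by Kahn and Kalai [16] and studied in [17].

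Three questions remain. The first is the exact exponent in Theorem 2, between $1/2$ and $\log_2(3/2)$. The second is algorithmic, since the conjunctions are shown to exist but are not constructed efficiently. The third is to find conditions on nested programs that exclude the example of Proposition 4.
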